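\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toL}{\stackrel{L}{\longrightarrow}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\toas}{\stackrel{a.s.}{\longrightarrow}}

\begin{document}

\begin{frontmatter}

\title{A short proof of bootstrap consistency for the bivariate Hermite goodness-of-fit test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof that the parametric bootstrap is consistent for the Cram\'er-von Mises-type test of Gonz\'alez-Albornoz and Novoa-Mu\~noz for the bivariate Hermite distribution. One computation of a Laplace transform yields both the null limit and the bootstrap limit. It uses no central limit theorem, no theory of $V$-statistics and no coupling. The original proof tacitly applies the linear expansion of the estimator to the bootstrap sample. We state this condition and show that the theorem is false without it.
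\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

Pairs of counts that are overdispersed or contain many zeros are often modeled by the bivariate Hermite distribution (BHD). To check this model, Gonz\'alez-Albornoz and Novoa-Mu\~noz in \citep{GN} proposed a weighted $L^2$ distance between the empirical and the fitted probability generating function (pgf). Their Theorem 1 says that the null limit of this statistic is a weighted sum of $\chi^2$ variables. Their Theorem 2, which justifies the test, says that the parametric bootstrap approximates the null distribution uniformly and almost surely, whether or not the data follow a BHD.

The purpose of this paper is to obtain both theorems from one elementary computation.

The proofs in \citep{GN} rest on three limit theorems: the one for degenerate $V$-statistics (see Serfling in \citep{Ser}), the central limit theorem in Hilbert spaces, and its version for triangular arrays due to Kundu et al.\ in \citep{Kundu}, whose three conditions must then be verified. Triangular arrays in Hilbert spaces remain the usual tool (see, for example, Ebner and Hlubinka in \citep{EH}). Two alternatives are closest to our aim. Leucht and Neumann in \citep{LN}, following Dehling and Mikosch in \citep{DM}, couple the bootstrap sample with an ordinary one and then apply the limit theorem for $V$-statistics. Fern\'andez and Rivera in \citep{FR} avoid $V$-statistics by combining asymptotic normality of finite-dimensional projections with a tightness condition.

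None of these steps is needed. The statistic is, up to a negligible error, the squared norm of a sum of independent terms. Its Laplace transform is therefore the characteristic function of that sum, averaged over a Gaussian argument. This characteristic function is an $n$th power, and the limit follows from $(1+a/n)^n\to e^a$. The Gaussian average is a classical device, known as the Hubbard--Stratonovich transformation \citep{Hub} and familiar from the proof of the Minlos--Sazonov theorem \citep{VTC}. Treating the bootstrap through deterministic sequences of parameters is also standard (see Henze in \citep{Henze}). Our contribution is to observe that, for count data, these two devices make all three limit theorems unnecessary.

One hypothesis has to be made explicit. In \citep{GN} the linear expansion of the estimator is stated for a fixed parameter, but the proof of Theorem 2 also uses it for the bootstrap sample. We use it in the same way and record it as condition (\ref{B}). We show that no proof can do without such a condition, and that everything else in the argument holds without it.

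Section \ref{prelim} recalls the model and contains the main computation. Section \ref{null} derives the null limit and Section \ref{bootstrap} the consistency of the bootstrap. Section \ref{examples}, which the proofs do not use, gives one estimator that satisfies all the hypotheses and another showing that (\ref{B}) cannot be dropped.

We close this section with the notation. Vectors are rows, $\top$ denotes transposition and $\|\cdot\|$ the Euclidean norm; $t^x=t_1^{x_1}t_2^{x_2}$ for $t\in[0,1]^2$ and $x\in\mathbb{N}_0^2$; $\sum_x$ runs over $\mathbb{N}_0^2$; $I\{A\}$ is the indicator of $A$; iid means independent and identically distributed; $P_\vartheta$ and $E_\vartheta$ refer to iid sampling from the BHD with parameter $\vartheta$; $P_*$ is probability given the data; $\toL$, $\toP$ and $\toas$ denote convergence in law, in probability and almost surely, as $n\to\infty$. The weight $w\ge0$ is an integrable function on $[0,1]^2$, and $\HH=L^2([0,1]^2,w(t)dt)$. We suppose $\int w>0$, since otherwise every statistic below is zero.

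\section{Preliminaries}\label{prelim}

For $\theta=(\mu,\sigma^2,\lambda_1,\lambda_2,\lambda_3)$, the distribution $BH(\theta)$ has pgf
\begin{equation}\label{pgf}
v(t;\theta)=\exp\left(\mu\lambda+\tfrac12\sigma^2\lambda^2\right),
\end{equation}
where $\lambda=\lambda_1(t_1-1)+\lambda_2(t_2-1)+\lambda_3(t_1t_2-1)$. As in \citep{GN}, the parameters satisfy $\mu>\sigma^2(\lambda_i+\lambda_3)$ and $\lambda_i>\lambda_3\ge0$, $i=1,2$. Let $\Theta$ be the set of all such points at which (\ref{pgf}) is a pgf, or any subset of it.

\begin{remark}\label{facts}
Only three properties of the model are used in the proofs.
\begin{enumerate}
\item[(a)] The function $v$ is smooth on $\mathbb{R}^2\times\mathbb{R}^5$. With $\eta=\mu+\sigma^2\lambda$, its gradient in $\theta$ is
\[
\nabla v(t;\theta)=v(t;\theta)\left(\lambda,\tfrac12\lambda^2,\eta(t_1-1),\eta(t_2-1),\eta(t_1t_2-1)\right).
\]
\item[(b)] Each probability $p(x;\theta)=P_\theta(\bX=x)$ is continuous in $\theta$, being a Taylor coefficient of $v$ at $t=0$.
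\item[(c)] The first coordinate of $\bX\sim BH(\theta)$ is unbounded. Indeed, $v((t_1,1);\theta)$ is the exponential of a nonconstant polynomial, so it is not a polynomial.
\end{enumerate}
\end{remark}

Take an orthonormal basis $\{e_j\}$ of $\HH$ and, on an auxiliary probability space, iid standard normal variables $\xi_j$. The map
\[
G(f)=\sum_j\xi_j\langle f,e_j\rangle_\HH,\qquad f\in\HH,
\]
is a linear isometry into the square integrable random variables, and $G(f)\sim N(0,\|f\|_\HH^2)$. In particular,
\begin{equation}\label{gauss}
\exp\left(-\tfrac12s^2\|f\|^2_\HH\right)=E\,e^{\ii sG(f)},\qquad s\in\mathbb{R}.
\end{equation}
Since $E|G(f)|\le\|f\|_\HH$, we also have $\sum_kG(f_k)=G(\sum_kf_k)$ almost surely whenever $\sum_k\|f_k\|_\HH<\infty$.

The following result provides the limit in both theorems.

\begin{proposition}\label{main}
Let $p_n,p$ be probability mass functions on $\mathbb{N}_0^2$ and let $g_n,g:\mathbb{N}_0^2\to\HH$. Suppose that $p_n\to p$ and $g_n\to g$ pointwise, that $\sum_xp_n(x)g_n(x)=0$, and that
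\begin{equation}\label{second}
\sum_xp_n(x)\|g_n(x)\|^2_\HH\longrightarrow\sum_xp(x)\|g(x)\|^2_\HH<\infty.
\end{equation}
Let $W_n=n^{-1/2}\sum_{i=1}^ng_n(\bX_i)$, where $\bX_1,\ldots,\bX_n$ are iid from $p_n$. Then
\[
\|W_n\|^2_\HH\toL Q=\sum_xp(x)Y(x)^2,\qquad\text{where } Y(x)=G(g(x)).
\]
\end{proposition}

\begin{proof}
By (\ref{second}), $EQ<\infty$. Fix $s\in\mathbb{R}$ and put $Y_n(x)=G(g_n(x))$. Apply (\ref{gauss}) to each possible value of $W_n$ and average over the sample. By Fubini's theorem and the independence of the $\bX_i$,
\begin{equation}\label{laplace}
E\exp\left(-\tfrac12s^2\|W_n\|^2_\HH\right)
=E\Big[\Big(\sum_xp_n(x)e^{\ii sY_n(x)/\sqrt n}\Big)^n\Big].
\end{equation}
As $\sum_xp_n(x)Y_n(x)=G(0)=0$, the inner sum equals $1+A_n/n$, where
\[
A_n=\sum_xa_n(x),\qquad
a_n(x)=n\,p_n(x)\left\{e^{\ii sY_n(x)/\sqrt n}-1-\frac{\ii sY_n(x)}{\sqrt n}\right\}.
\]
For each $x$ we have $Y_n(x)\to Y(x)$ in mean square, and hence
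\[
a_n(x)\toP-\tfrac12s^2p(x)Y(x)^2.
\]
For a finite set $K$, the inequality $|e^{\ii z}-1-\ii z|\le z^2/2$ and (\ref{second}) give
\[
E\sum_{x\notin K}|a_n(x)|\le\frac{s^2}{2}\sum_{x\notin K}p_n(x)\|g_n(x)\|^2_\HH
\longrightarrow\frac{s^2}{2}\sum_{x\notin K}p(x)\|g(x)\|^2_\HH,
\]
and the limit is arbitrarily small for large $K$. Thus $A_n\toP-s^2Q/2$, and so $(1+A_n/n)^n\toP e^{-s^2Q/2}$. Since $|1+A_n/n|\le1$, the expectation in (\ref{laplace}) tends to $E\,e^{-s^2Q/2}$. This proves the claim, because nonnegative random variables converge in law to $Q$ when their Laplace transforms converge pointwise to that of $Q$ (see Feller in \citep{Feller}, Section XIII.1).
\end{proof}

\section{The statistic and its asymptotic null distribution}\label{null}

Let $\bX_i=(X_{i1},X_{i2})$, $i=1,\ldots,n$, be iid observations in $\mathbb{N}_0^2$, and let $\hat\theta_n=\hat\theta_n(\bX_1,\ldots,\bX_n)$ be an estimator. The null hypothesis $H_0$ is that their law is $BH(\theta)$ for some $\theta\in\Theta$. The statistic of \citep{GN} is
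\[
V_{n,w}(\hat\theta_n)=\|V_n(\cdot\,;\hat\theta_n)\|^2_\HH,\qquad
V_n(t;\vartheta)=\frac1{\sqrt n}\sum_{i=1}^n\left\{t^{\bX_i}-v(t;\vartheta)\right\}.
\]
For a function $\bl:\mathbb{N}_0^2\times\Theta\to\mathbb{R}^5$, write
\[
R_n(\vartheta)=\sqrt n(\hat\theta_n-\vartheta)-\frac1{\sqrt n}\sum_{i=1}^n\bl(\bX_i;\vartheta).
\]

\begin{assumption}\label{A1}
$E_\theta\bl(\bX;\theta)=0$, $E_\theta\|\bl(\bX;\theta)\|^2<\infty$, and $R_n(\theta)=o_P(1)$ under $P_\theta$.
\end{assumption}

\begin{remark}
This is Assumption 1 of \citep{GN}, required only at the point $\theta$. For $c>0$, the parameters $\theta$ and $(\mu/c,\sigma^2/c^2,c\lambda_1,c\lambda_2,c\lambda_3)$ give the same law. Hence no estimator satisfies the assumption at every point of the full parameter set, and under that reading the theorems of \citep{GN} hold vacuously. This is why we work at one point and allow $\Theta$ to be a subset, obtained for instance by fixing $\sigma^2$.
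\end{remark}

Define $g(x;\vartheta)\in\HH$, which is called $V^0$ in \citep{GN}, and its normalized sum by
\begin{align*}
g(x;\vartheta)(t)&=t^x-v(t;\vartheta)-\nabla v(t;\vartheta)\,\bl(x;\vartheta)^\top,\\
W_n(\vartheta)&=\frac1{\sqrt n}\sum_{i=1}^ng(\bX_i;\vartheta).
\end{align*}
If $\bl(\bX;\vartheta)$ has mean zero under $P_\vartheta$, so does $g(\bX;\vartheta)$. For $\vartheta$ in a bounded set, Remark \ref{facts}(a) gives a constant $M$ such that
\begin{equation}\label{bound}
\|g(x;\vartheta)\|_\HH\le M\left\{1+\|\bl(x;\vartheta)\|\right\}\quad\text{for all }x.
\end{equation}

We linearize the statistic once, along a sequence of parameters, so that the result also covers the bootstrap.

\begin{proposition}\label{linear}
Let $\theta_n\to\theta$ in $\Theta$, with $E_{\theta_n}\bl(\bX;\theta_n)=0$ and $E_{\theta_n}\|\bl(\bX;\theta_n)\|^2$ bounded. If $R_n(\theta_n)=o_P(1)$ under $P_{\theta_n}$, then, under $P_{\theta_n}$,
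\[
V_{n,w}(\hat\theta_n)=\|W_n(\theta_n)\|^2_\HH+o_P(1).
\]
\end{proposition}

\begin{proof}
Chebyshev's inequality gives $\hat\theta_n-\theta_n=O_P(n^{-1/2})$. The second derivatives of $v$ are bounded on compact sets, so Taylor's formula yields
\[
V_n(t;\hat\theta_n)-W_n(\theta_n)(t)=-\nabla v(t;\theta_n)R_n(\theta_n)^\top+O_P(n^{-1/2}),
\]
uniformly in $t\in[0,1]^2$. This difference is therefore $o_P(1)$ in $\HH$. We may pass to squared norms because $E_{\theta_n}\|W_n(\theta_n)\|^2_\HH=E_{\theta_n}\|g(\bX;\theta_n)\|^2_\HH$ is bounded, by (\ref{bound}).
\end{proof}

The next result is Theorem 1 of \citep{GN}, together with the continuity of the limit law.

\begin{theorem}\label{T1}
Let $\bX_1,\ldots,\bX_n$ be iid from $BH(\theta)$ and let Assumption \ref{A1} hold. Then
\[
V_{n,w}(\hat\theta_n)=\|W_n(\theta)\|^2_\HH+o_P(1)\toL\sum_j\kappa_j\chi^2_{1j},
\]
where the $\chi^2_{1j}$ are independent $\chi^2_1$ variables and the $\kappa_j$ are the nonzero eigenvalues, with multiplicity, of the operator
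\[
C(\theta)\tau(x)=E_\theta\{h(x,\bX)\tau(\bX)\},\qquad h(x,y)=\langle g(x;\theta),g(y;\theta)\rangle_\HH,
\]
on $L^2(P_\theta)$. The distribution function $F$ of the limit is continuous.
\end{theorem}

\begin{proof}
Proposition \ref{linear} with $\theta_n=\theta$ gives the equality. Proposition \ref{main} with $p_n=p=p(\cdot\,;\theta)$ and $g_n=g=g(\cdot\,;\theta)$ gives the limit $Q=\|Y\|^2_{L^2(P_\theta)}$.

The kernel $h$ is symmetric and square integrable, so $L^2(P_\theta)$ has an orthonormal basis $\{\phi_j\}$ of eigenfunctions of $C(\theta)$. The coordinates of $Y$ in this basis are
\[
\sum_xp(x)\phi_j(x)Y(x)=G\Big(\sum_xp(x)\phi_j(x)g(x)\Big).
\]
They are centered and jointly normal, with covariances $\langle C(\theta)\phi_j,\phi_k\rangle_{L^2(P_\theta)}$. Hence they are independent and their variances are the eigenvalues. By Parseval's identity, $Q=\sum_j\kappa_j\chi^2_{1j}$.

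If there were no nonzero eigenvalue, then $E_\theta\|g(\bX)\|^2_\HH=EQ=0$. By Remark \ref{facts}(c), infinitely many monomials $t^x$ would then lie in the subspace of $\HH$ spanned by $v(\cdot\,;\theta)$ and the five components of $\nabla v(\cdot\,;\theta)$. But monomials are linearly independent in $\HH$, since a nonzero polynomial vanishes only on a Lebesgue null set. So $Q$ is the sum of $\kappa_1\chi^2_{11}$, with $\kappa_1>0$, and an independent variable. It follows that $Q$ has no atoms.
\end{proof}

\section{The bootstrap estimator}\label{bootstrap}

Suppose that $\hat\theta_n$ takes values in $\Theta$. Given the data, draw $\bX^*_1,\ldots,\bX^*_n$ iid from $BH(\hat\theta_n)$. A star marks a quantity computed from this sample. The following is Assumption 2 of \citep{GN}; there the centering of $\bl$ is part of Assumption 1.

\begin{assumption}\label{A2}
Assumption \ref{A1} holds, and $\theta$ has a neighborhood $\Theta_0$ in $\Theta$ on which $E_\vartheta\bl(\bX;\vartheta)=0$ and $E_\vartheta\|\bl(\bX;\vartheta)\|^2<\infty$. Moreover,
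\begin{enumerate}
\item[(1)] $\sup_{\vartheta\in\Theta_0}E_\vartheta\left[\|\bl(\bX;\vartheta)\|^2I\{\|\bl(\bX;\vartheta)\|>\gamma\}\right]\to0$ as $\gamma\to\infty$;
\item[(2)] for each $x$, the function $\bl(x;\cdot)$ is continuous at $\theta$.
\end{enumerate}
\end{assumption}

The proof in \citep{GN} begins by repeating the linearization for the bootstrap sample, whose true parameter is $\hat\theta_n$. That step uses the expansion of Assumption \ref{A1} for this sample, namely
\begin{equation}\label{B}
P_*\left\{\|R^*_n(\hat\theta_n)\|>\varepsilon\right\}\toas0\quad\text{for every }\varepsilon>0.\tag{B}
\end{equation}
When $\hat\theta_n\toas\theta$, this follows from the customary requirement that the expansion hold along every sequence $\theta_n\to\theta$ (see, for example, Batsidis et al.\ in \citep{BMJ}, Assumption 3(i)).

We can now prove Theorem 2 of \citep{GN}.

\begin{theorem}\label{T2}
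Let $\bX_1,\bX_2,\ldots$ be iid from any distribution on $\mathbb{N}_0^2$. Suppose that $\hat\theta_n\toas\theta\in\Theta$ and that Assumption \ref{A2} and (\ref{B}) hold. Then
\begin{equation}\label{claim}
\sup_{u\in\mathbb{R}}\left|P_*\left\{V^*_{n,w}(\hat\theta^*_n)\le u\right\}-P_\theta\left\{V_{n,w}(\hat\theta_n)\le u\right\}\right|\toas0.
\end{equation}
Without (\ref{B}), the same holds with $\|W^*_n(\hat\theta_n)\|^2_\HH$ in place of $V^*_{n,w}(\hat\theta^*_n)$.
\end{theorem}

\begin{proof}
Fix the data outside a null set. The values $\theta_n$ of $\hat\theta_n$ then form a deterministic sequence that tends to $\theta$, and so lies in $\Theta_0$ for large $n$. Under $P_*$ the bootstrap sample is iid from $BH(\theta_n)$.

We apply Proposition \ref{main} to $p_n=p(\cdot\,;\theta_n)$ and $g_n=g(\cdot\,;\theta_n)$. The function $g_n$ has mean zero under $p_n$. By Remark \ref{facts} and Assumption \ref{A2}(2), $p_n\to p=p(\cdot\,;\theta)$ and $g_n\to g=g(\cdot\,;\theta)$ pointwise. Scheff\'e's lemma gives $\sum_x|p_n(x)-p(x)|\to0$, so by bounded convergence (\ref{second}) holds with the squared norms truncated at any fixed level. By (\ref{bound}) and Assumption \ref{A2}(1), the truncation error tends to zero, uniformly in $n$, as the level grows. This proves (\ref{second}).

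Hence $\|W^*_n(\theta_n)\|^2_\HH\toL Q$, with the same $Q$ as in Theorem \ref{T1}. Under (\ref{B}) we may assume, after discarding a null set for each rational $\varepsilon$, that $R_n(\theta_n)=o_P(1)$ under $P_{\theta_n}$. Proposition \ref{linear} then gives $V^*_{n,w}(\hat\theta^*_n)\toL Q$.

Thus the distribution functions in the statement all converge to $F$. Since $F$ is continuous, the convergence is uniform (P\'olya's theorem).
\end{proof}

In particular, the bootstrap $p$-value is $p^*=1-F(V_{n,w}(\hat\theta_n))+o(1)$ almost surely. If the data come from $BH(\theta)$, Theorem \ref{T1} shows that $p^*$ is asymptotically uniform on $(0,1)$. The test that rejects $H_0$ when $p^*\le\alpha$ therefore has asymptotic level $\alpha$.

\begin{remark}
The proof also settles two points left open in \citep{GN}. The Lindeberg condition is verified there through a uniform bound on the summands, which need not hold when $\bl$ is unbounded. The continuity of $F$, which is used to pass from convergence in law to (\ref{claim}), is not checked there.
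\end{remark}

\section{Examples}\label{examples}

In this section we take the identifiable model
\[
\Theta=\{(\mu,1,\lambda_1,\lambda_2,\lambda_3):\ \lambda_1,\lambda_2>\lambda_3>0,\ \mu>\lambda_1+\lambda_2+\lambda_3\}.
\]
On this set the nonconstant terms of the polynomial $\log v$ have nonnegative coefficients, so (\ref{pgf}) is a pgf.

\subsection{The moment estimator}

Put $b_i=\lambda_i+\lambda_3$. Differentiating $\log v$ at $t=(1,1)$ gives
\[
EX_i=\mu b_i,\qquad \mathrm{Var}(X_1)-EX_1=b_1^2,\qquad \mathrm{Cov}(X_1,X_2)=b_1b_2+\mu\lambda_3.
\]
These equations can be solved in turn for $b_1,\mu,b_2,\lambda_3$. Hence $\vartheta=\Phi(E_\vartheta m(\bX))$, where $m(x)=(x_1,x_2,x_1^2,x_1x_2)$ and $\Phi$ is a smooth map from an open subset of $\mathbb{R}^4$ into $\Theta$. Let $\tilde\theta_n=\Phi(n^{-1}\sum_im(\bX_i))$ when this is defined, and let $\tilde\theta_n$ be a fixed point of $\Theta$ otherwise.

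This estimator is strongly consistent. All moments of $BH(\vartheta)$ are finite and continuous in $\vartheta$. So Chebyshev's inequality and Taylor's formula give $R_n(\theta_n)=o_P(1)$ under $P_{\theta_n}$ along every sequence that converges in $\Theta$, with
\[
\bl(x;\vartheta)=\{m(x)-E_\vartheta m(\bX)\}\,\Phi'(E_\vartheta m(\bX))^\top.
\]
This function is centered, is continuous in $\vartheta$ and has locally bounded fourth moments. Thus $\tilde\theta_n$ satisfies Assumption \ref{A2} at every point of $\Theta$, and it satisfies (\ref{B}) whenever it converges almost surely to a point of $\Theta$.

\subsection{An estimator for which the bootstrap fails}

We modify $\tilde\theta_n$ in the manner of Hodges' estimator, a well-known source of bootstrap failure (see Beran in \citep{Beran}).

\begin{proposition}
For each $\theta\in\Theta$ there is an estimator $\hat\theta_n$ with the following properties. It satisfies Assumptions \ref{A1} and \ref{A2} at every point of $\Theta$. Under $P_\theta$, almost surely, $\hat\theta_n\to\theta$ and the supremum in (\ref{claim}) has upper limit $1$.
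\end{proposition}

\begin{proof}
By Remark \ref{facts}(c), we can choose $k_n\to\infty$ so slowly that $\sum_nP_\theta(X_{11}\ge k_n)=\infty$. Let $\theta_n=\theta+(2n^{-1/4},0,0,0,0)\in\Theta$ and
\[
D_n=\{X_{n1}\ge k_n\},\qquad B_n=\{\|\tilde\theta_n-\theta_n\|<n^{-1/4}\}.
\]
Define $\hat\theta_n=\theta_n$ on $D_n$, $\hat\theta_n=\theta$ on $B_n\setminus D_n$, and $\hat\theta_n=\tilde\theta_n$ elsewhere. Clearly $\hat\theta_n\toas\theta$ under $P_\theta$.

On $B_n$ we have $n^{-1/4}<\|\tilde\theta_n-\theta\|<3n^{-1/4}$, while $\tilde\theta_n-\vartheta=O_P(n^{-1/2})$ under each fixed $P_\vartheta$. So $P_\vartheta(B_n)\to0$, whether or not $\vartheta=\theta$. Also $P_\vartheta(D_n)\to0$. Hence $\hat\theta_n$ inherits both assumptions from $\tilde\theta_n$, with the same $\bl$.

On the other hand, $P_{\theta_n}(B_n)\to1$ and, by Markov's inequality, $P_{\theta_n}(D_n)\to0$. With $P_{\theta_n}$-probability tending to one we thus have $\hat\theta_n=\theta$, and then
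\[
V_{n,w}(\hat\theta_n)^{1/2}\ge\sqrt n\,\|v(\cdot\,;\theta_n)-v(\cdot\,;\theta)\|_\HH-\|V_n(\cdot\,;\theta_n)\|_\HH.
\]
The first term on the right is asymptotic to $2n^{1/4}\|\lambda v(\cdot\,;\theta)\|_\HH$, which tends to infinity. The second has mean square at most $\int w$. Therefore $P_{\theta_n}\{V_{n,w}(\hat\theta_n)\le u\}\to0$ for every $u$.

Under $P_\theta$ the events $D_n$ are independent, so the second Borel--Cantelli lemma shows that, almost surely, $\hat\theta_n=\theta_n$ for infinitely many $n$. Along these $n$, the absolute difference in (\ref{claim}) at the point $u$ tends to $F(u)$. Letting $u\to\infty$ completes the proof.
\end{proof}

\end{document}
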